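\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\def\pP{{\mathbb P}}
\def\eE{{\mathbb E}}
\def\rR{{\mathbb R}}
\def\zZ{{\mathbb Z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On Learning a Spatial Field from Many Passes in a\\ Location-Unaware Mobile Sensing Setup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile sensor that takes about $n$ samples along a path, at unknown locations generated by a renewal process, determines a Lipschitz field up to an error of order $1/\sqrt n$. Such sensors are cheap, so it is natural to send $K$ of them over the same field. Averaging their records does not reduce the worst-case error, because each record is warped in its own unknown way. We ask whether the records can nevertheless be pooled, with no assumption on the shape of the field. We show that they can. Up to logarithmic factors, the minimax uniform error is $1/\sqrt{nK}+1/n$. Hence $K\le n$ passes are worth as much as one pass at $K$ times the sampling rate. We also find how much imprecision this gain survives. For polynomially many passes, and again up to logarithmic factors, arbitrary reading errors of size $\tau\le 1/n$ add $\sqrt\tau$ to the minimax error, and Gaussian noise of level $1/n\le\sigma\le1/\sqrt n$ adds $(\sigma/n)^{1/3}$. The last rate is attained in linear time.
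\end{abstract}

\section{Introduction}
The case for location-unaware mobile sensing is its cost. A device without positioning hardware is inexpensive, and many such devices can be carried along the same route. What is lost is accuracy. In the model of Pai and Kumar~\cite{PK,Pai}, the sampling locations on a path of unit length form an unknown renewal process of rate $n$, and the location of a sample is guessed from its index. This recovers a Lipschitz field with error $\mathcal O(1/\sqrt n)$. The same term appears in the bound $\mathcal O(1/\sqrt n+1/\sqrt N)$ of~\cite{Pai} for learning the distribution of the field from $N$ trials, and it does not decrease with $N$.

This work asks whether more sensors can make up for the missing hardware. Suppose that $K$ passes are made over one realization of the field. If their samples could be interleaved in the correct order, they would form a single record of rate $nK$. But that order is not observed, and averaging the separate estimates only blurs the field at the scale $1/\sqrt n$. The passes must be aligned using the readings. This is easy for a field with a few distinctive peaks. A Lipschitz field, however, can have a long train of peaks whose heights grow so slowly that neighbouring peaks differ by far less than the error in sampling one of them. Different passes then disagree about which peak is which.

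Our results, for inter-sample intervals with an unknown bounded density, are the following.
\begin{enumerate}
\item From $K$ passes with exact readings, every Lipschitz field can be reconstructed with uniform error
\[
\mathcal O\left(\frac{\log n}{\sqrt{nK}}+\frac{\log^2 n}{n}\right).
\]
Apart from the logarithms, this is the minimax rate for every $K$. Arbitrary reading errors of size $\tau\le1/n$ add a term $\sqrt\tau$, which is also necessary up to a factor $\sqrt{\log(nK)}$ (Theorems~\ref{upper} and~\ref{lower}).
\item With independent Gaussian noise of standard deviation $\sigma\in[1/n,1/\sqrt n]$, the minimax error is $1/\sqrt{nK}+(\sigma/n)^{1/3}$ up to logarithmic factors in $nK$ (Theorem~\ref{noise}). Noise of level $1/n$ thus raises the attainable error from about $n^{-1}$ to about $n^{-2/3}$.
\item With $K\le n$ passes in each of $N$ trials, the distribution of a random field can be learned with error $1/\sqrt{nK}+1/\sqrt N$ up to logarithmic factors (Theorem~\ref{cdf}).
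\end{enumerate}

The first result rests on the following observation. Suppose that a rule selects a place in a record, and that its choice survives the deletion of most of the samples. Then it selects essentially the same physical place in almost every pass. This robustness can be checked from the readings, although the correctness of an alignment cannot. We show that every Lipschitz field admits robust rules all along the path, and that they can be found in a small enough family.

\medskip
\textit{Prior art}: Field sampling with mobile sensors is analysed in~\cite{UV}. For bandlimited fields and unknown locations, Kumar~\cite{K15,K17} obtained mean squared error $\mathcal O(1/n)$ from one ordered record. The closest works are~\cite{PK,Pai}, which treat Lipschitz fields and process each pass separately. We know of no earlier bound below $1/\sqrt n$ for reconstructing a general Lipschitz field in this model, for any number of passes.

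Aligning warped copies of a curve is known as curve registration. Averaging the positions of matched landmarks, which is the last step of our estimators, is due to Kneip and Gasser~\cite{KG}. Consistency for continuously observed curves is proved in~\cite{Sri}, and minimax rates for rigid shifts are found in~\cite{BG}. Bonis et al.~\cite{Bonis} use the prominent extrema of a periodic signal as an odometer. Section~\ref{sec:noise} uses truncated variation~\cite{Loch} in a similar role, without periodicity. The idea that consistency under perturbation, combined with expansion, forces correctness appears in the theory of self-training~\cite{Wei}. The expansion we use is the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen~\cite{MOS}.

Our problem is also a real-valued relative of trace reconstruction, in which a binary string is recovered from random subsequences. There, quasipolynomially many subsequences suffice~\cite{BVW} and polynomially many do not~\cite{OA}. Recovering a string of probabilities needs $e^{\Omega(\sqrt n)}$ of them~\cite{RVV}. Two of our lower bounds use, as~\cite{RVV} does, an oscillation of unknown phase under a slowly varying envelope.

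\section{Spatial Field Properties}
The path is $[0,1]$. The field $X(s)$ is bounded and Lipschitz continuous. We choose its units so that
\[
|X(s)|\le1\quad\mbox{and}\quad |X(s)-X(s')|\le|s-s'|.
\]
Nothing is assumed about the number, separation or heights of its extrema. The field is fixed and unknown until Section~\ref{sec:cdf}, where it is random. For a spatio-temporal field, $X(s)$ is the profile at a reference time, and any change during the passes is counted as a reading error.

\section{Location-Unaware Mobile Sensing Model with Many Passes}
Pass $i\in\{1,\ldots,K\}$ samples the field at the locations $S_{i,k}=\theta_{i,1}+\cdots+\theta_{i,k}$ that lie in $[0,1]$. Their number is $M_i$. All the inter-sample intervals are independent copies of a variable $\theta$ of unknown law, with
\begin{equation}\label{gaps}
0<\theta\le\frac\lambda n,\qquad \eE[\theta]=\frac1n,\qquad n\theta\mbox{ has a density bounded by }\lambda.
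\end{equation}
Here $\lambda\ge2$ is a constant. The density bound is an addition to the model of~\cite{Pai}, and it holds for the triangular law simulated there. The data are the ordered readings
\[
Y_{i,k}=X(S_{i,k})+e_{i,k},\qquad 1\le k\le M_i.
\]
Two kinds of error are considered.
\begin{itemize}
\item \emph{Bounded errors}: $|e_{i,k}|\le\tau$. The errors of a pass may be any function of its own locations and of an auxiliary random element independent of all the locations. This covers quantization and drift of the field. Exact readings correspond to $\tau=0$.
\item \emph{Gaussian noise}: the $e_{i,k}$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the locations.
\end{itemize}
An estimator $\hat X$ may use $n$, $\lambda$, and $\tau$ or $\sigma$. The minimax risk is $\inf_{\hat X}\sup\eE\|\hat X-X\|_\infty$, where the supremum is over the fields, interval laws and errors just described. It is denoted by $R(n,K,\tau)$ for bounded errors and by $R_G(n,K,\sigma)$ for Gaussian noise.

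Positive constants $c,C$ depend only on $\lambda$ and may change from line to line. The integer $n$ is larger than such a constant. An event holds \emph{with high probability} if it fails with probability $\mathcal O(n^{-6})$. We only ever intersect $\mathcal O(n^2)$ such events. The oscillation $\osc(g,I)$ is $\sup_I g-\inf_I g$.

\emph{In all lemmas, constructions and proofs, lengths and readings are multiplied by $n$.} The path becomes $[0,n]$ and the intervals have mean one. The field becomes the $1$-Lipschitz function $f(u)=nX(u/n)$, with $|f|\le n$. The set of locations of a generic pass in $[0,n]$ is denoted by $A$, and $M_i(u)$ is the number of samples of pass $i$ in $[0,u]$. The facts we need about the renewal process are collected below and proved in Appendix~\ref{app:renewal}.

\begin{lemma}\label{renewal}
There are positive constants $\Delta,c_1,C_1$ with the following properties. Call $Q_l=((l-1)\Delta,l\Delta]$, $l\ge1$, the cells.
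\begin{enumerate}
\item[(a)] The sequence $(S_k)_{k\ge1}$ can be generated from independent random elements $W_0,W_1,\ldots$, where $W_l$ includes a bit $\beta_l$ and $\beta_0=1$. When $\beta_l=1$, the locations in $Q_{l+1}\cup\cdots\cup Q_{l'}$ are determined by $W_l,\ldots,W_{l'}$. Given all the locations, the bits are independent and each equals $1$ with probability at least $c_1$.
\item[(b)] If $E\subseteq[0,n]$ has Lebesgue measure $|E|\ge2\Delta$, then $\pP(\#(A\cap E)<c_1|E|)\le e^{-c_1|E|}$.
\item[(c)] With high probability, $\#A\le2n$ and $A$ is \emph{uncrowded}, meaning that it has at most $J=C_1\log n$ points in each cell.
\item[(d)] If $\bar M(u)$ is the average of $M_i(u)$ over $K'$ passes, then with high probability
\[
\sup_{0\le u\le n}|\bar M(u)-u|\le C\bigl(1+\sqrt{n/K'}\,\log n\bigr).
\]
\end{enumerate}
\end{lemma}

Both of our estimators end with the same step. A \emph{mark} of a pass is $0$, $n$, or the location of a sample chosen by looking at readings. The position of such a sample is unknown, but its index is known. Suppose that each of $K'$ passes has marks $0=Z_{i,0}\le\cdots\le Z_{i,m}=n$, and that numbers $x_1,\ldots,x_m$ are given. Put $\hat u_0=0$ and $\hat u_m=n$. For $0<j<m$, let $\hat u_j$ be the average of $M_i(Z_{i,j})$ over these passes. Define
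\begin{equation}\label{fhat}
\hat f(u)=x_j,\quad\mbox{where $j\ge1$ is the least index with }u\le\hat u_j,
\end{equation}
and clip the result to $[-n,n]$.

\begin{lemma}\label{marks}
Suppose there are points $\gamma_j,\gamma_j'\in[0,n]$ such that $\gamma_j\le Z_{i,j}\le\gamma_j'$ for all $i$ and $j$, and $|f-x_j|\le H$ on $[\gamma_{j-1},\gamma_j']$ for $1\le j\le m$. Then
\[
\|\hat f-f\|_\infty\le H+\sup_u|\bar M(u)-u|.
\]
\end{lemma}
\begin{proof}
Write $d$ for the supremum. For the index $j$ in \eqref{fhat}, monotonicity of the counts gives $\gamma_{j-1}-d\le\hat u_{j-1}\le u\le\hat u_j\le\gamma_j'+d$. So $u$ is within $d$ of the nonempty interval $[\gamma_{j-1},\gamma'_j]$, and $f$ is $1$-Lipschitz.
\end{proof}

\section{Reconstruction of Spatial Field from Many Passes}
We first construct marks that fall at the same place in different passes. The tool is the following inequality.

\begin{prop}\label{rhc}
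\textit{(\cite{MOS}, Corollary 1.9 and Theorem 1.14, at time $\log4$)}
Let $W$ have finitely many independent coordinates. Form $W'$ by retaining each coordinate independently with probability $1/4$, and resampling it otherwise. Then for all measurable sets $\mathcal U,\mathcal V$,
\[
\pP(W\in\mathcal U,\ W'\in\mathcal V)\ge\pP(W\in\mathcal U)^2\,\pP(W\in\mathcal V)^2.
\]
\end{prop}
The statement in~\cite{MOS} is for finite spaces. The general case follows by approximating $\mathcal U$ and $\mathcal V$ in measure by finite unions of boxes.

Let $\mathcal G$ be a measurable family of finite subsets of $(0,n]$ that contains the empty set and is closed under taking subsets. For an integer $q\ge1$, a \emph{$q$-obstruction} is a collection of at most $n$ finite sets, each with at least $q$ points, such that no member of $\mathcal G$ meets all of them. Define
\begin{equation}\label{Zq}
Z(q)=\min\{u:\ \mbox{some $q$-obstruction consists of subsets of }A\cap[0,u]\},
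\end{equation}
with $Z(q)=n$ if there is no such $u$. It is nondecreasing in $q$ and in $\mathcal G$. An obstruction shows that the samples up to $u$ are not in $\mathcal G$, and that this remains true if only one point of each of its sets is kept.

\begin{lemma}\label{rigid}
Let $D=\lceil64/c_1\rceil$. For every nonrandom family $\mathcal G$ and every $q>8J\log n$, there is a nonrandom $\gamma\in[0,n]$ such that
\[
\pP\bigl(A\mbox{ is uncrowded and }\gamma\notin[Z(q),Z(Dq)]\bigr)\le2e^{-q/(32J)}.
\]
\end{lemma}
\begin{proof}
Let $t=q/(32J)$, and let $\mathcal U_u$ be the event that $A$ is uncrowded and $Z(Dq)\le u$. Let $\gamma$ be the least $u$ with $\pP(\mathcal U_u)\ge e^{-t}$. It exists by right continuity and Lemma~\ref{renewal}(c). By its minimality, $A$ is uncrowded with $Z(Dq)<\gamma$ with probability at most $e^{-t}$. It remains to show that $\mathcal V=\{Z(q)>\gamma\}$ has probability at most $e^{-t}$. We may assume $\gamma<n$.

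Generate $A$ from $W=(W_l)$ as in Lemma~\ref{renewal}(a), and generate $A'$ from the $W'$ of Proposition~\ref{rhc}. Say that the cell $Q_l$ is kept if $\beta_{l-1}=1$ and both $W_{l-1}$ and $W_l$ are retained. The sets $A$ and $A'$ agree on every kept cell. Given the locations generated by $W$, each cell is kept with probability at least $c_1/16$, independently among cells whose indices have the same parity.

Condition on locations for which $\mathcal U_\gamma$ holds, and fix a $Dq$-obstruction in $A\cap[0,\gamma]$. Each set $T$ of this obstruction has at least $Dq/2$ points in the cells of one parity. The number of these points in kept cells is a sum of independent variables in $[0,J]$, with mean at least $2q$. By the Chernoff bound, $\#(T\cap A')<q$ has conditional probability at most $e^{-q/(4J)}$. If this happens for no $T$, the sets $T\cap A'$ form a $q$-obstruction in $A'\cap[0,\gamma]$, and so $\mathcal V$ fails for $A'$. Proposition~\ref{rhc} now gives
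\[
e^{-2t}\,\pP(\mathcal V)^2\le ne^{-q/(4J)}\le e^{-q/(8J)}=e^{-4t}.\qedhere
\]
\end{proof}

The estimator can now be described. Let $\tau\le1/n$ and $2\le K\le n$. If there are more than $n$ passes, only $n$ are used, which changes the bound below by a constant factor. Put $\rho=n\tau$ and
\[
h_0=C_0\bigl(\sqrt{n/K}\,\log n+\log^2n+\sqrt{n\rho}\bigr),
\]
where $C_0$ is a large constant, chosen last. Pick $h\in[h_0,2h_0]$ such that $m=n/h$ is an integer, and set
\[
\delta=\frac{h}{20m}=\frac{h^2}{20n},\qquad q=\lfloor c_1h/D^2\rfloor.
\]
For large $C_0$ we have $\delta\ge\max(\rho,1/n)$ and $q>8J\log n$.

A \emph{template} is a sequence $(I_1,\ldots,I_m)$ of closed intervals with endpoints in $\delta\zZ\cap[-2n,2n]$. There are at most $n^{5m}$ templates. Let $x_j$ be the midpoint of $I_j$. A sequence of numbers $(y_k)$ \emph{fits $I_1,\ldots,I_j$ with tolerance $r$} if there is a nondecreasing map $\pi$ into $\{1,\ldots,j\}$ with $\dist(y_k,I_{\pi(k)})\le r\delta$ for every $k$.

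For a given pass, let $Z_j(q,r)$ be the point \eqref{Zq} for the family of subsets of $A$ whose readings, taken in order, fit $I_1,\ldots,I_j$ with tolerance $r$. It is a mark, because obstructions can be recognized from the ordered readings. For $0<j<m$ define three marks,
\[
Z_j^-=Z_j(q,0),\qquad Z_j=Z_j(Dq,2),\qquad Z_j^+=Z_j(D^2q,4).
\]
All three are set to $0$ for $j=0$ and to $n$ for $j=m$. They are nondecreasing in $j$.

A pass \emph{accepts} the template if, for $1\le j\le m$, every reading taken in $[Z_{j-1}^-,Z_j^+]$ is within $5h$ of $x_j$. In this test the last reading of the pass also counts as a reading taken at $n$. The estimator has two steps.
\begin{enumerate}
\item Find the first template, in a fixed enumeration, that is accepted by each of the first $\lfloor K/2\rfloor$ passes. If there is none, output zero.
\item Compute the marks $Z_j$ of this template in the remaining passes, and output \eqref{fhat}.
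\end{enumerate}

\begin{theorem}\label{upper}
Let the intervals satisfy \eqref{gaps}, let the reading errors be bounded by $\tau\in[0,1/n]$, and let $K\ge2$. For every field, with probability at least $1-n^{-2}$,
\[
\|\hat X-X\|_\infty\le\varepsilon(n,K,\tau):=C\left(\frac{\log n}{\sqrt{nK}}+\frac{\log^2n}{n}+\sqrt\tau\right).
\]
In particular, $R(n,K,\tau)\le2\varepsilon(n,K,\tau)$.
\end{theorem}

\begin{proof}
We first show that the search succeeds. Divide the path into blocks $B_j=((j-1)h,jh]$, with closures $\bar B_j$.

\begin{lemma}\label{true}
Let $I_j$ be the smallest interval with endpoints in $\delta\zZ$ that contains $f(\bar B_j)+[-\delta,\delta]$. A pass accepts this template with high probability.
\end{lemma}
\begin{proof}
The readings in $[0,jh]$ fit $I_1,\ldots,I_j$ with tolerance $0$, by sending each sample to its own block. These samples therefore contain no obstruction, and $Z_j^+\ge Z_j^-\ge jh$. We show that, with high probability,
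\begin{equation}\label{lag}
\osc\bigl(f,[(j-1)h,Z_j^+]\bigr)\le4h\qquad(1\le j\le m).
\end{equation}
This implies the lemma, since every reading tested against $x_j$ is then within $4h+3\delta+\lambda\le5h$ of it.

For $a\le d$, let $G_{a,d}=f([(a-1)h,dh])$ be the range of $f$ over blocks $a$ to $d$. Let $e(a)$ be the least $d$ with $|G_{a,d}|\ge3h$, if there is one. One block adds at most $h$ to the length of the range, so $|G_{a,e(a)}|\le4h$. Define
\[
E_a=\bigcup_{a<d\le e(a)}\{u\in B_d:\ \dist(f(u),G_{a,d-1})>7\delta\}.
\]
This is the set of places where $f$ sets a new record, upwards or downwards, compared with the preceding blocks from $a$ on. At the left end of $B_d$, the value of $f$ lies in $G_{a,d-1}$. Since $f$ is $1$-Lipschitz, the part of $E_a$ in $B_d$ has measure at least $|G_{a,d}|-|G_{a,d-1}|-14\delta$. Summing over $d$,
\[
|E_a|\ge3h-h-14m\delta\ge h.
\]
By Lemma~\ref{renewal}(b) and $h\ge\log^2n$, with high probability every $E_a$ contains at least $D^2q$ samples. Assume this.

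The case $j=m$ of \eqref{lag} is trivial. Let $j<m$, and suppose $\osc(f,[(j-1)h,u])>4h$. Then for each $a\le j$ the index $e(a)$ exists and $E_a\subseteq[0,u]$. We claim that the sets $A\cap E_a$, $a\le j$, form a $D^2q$-obstruction for tolerance $4$.

Suppose instead that a set $T\subseteq A$ meets them all, and that its readings fit $I_1,\ldots,I_j$ with tolerance $4$ through a map $\pi$. Then
\[
\dist\bigl(f(v),f(\bar B_{\pi(v)})\bigr)\le\delta+4\delta+2\delta=7\delta\qquad(v\in T).
\]
Hence a point $v\in T\cap E_a\cap B_d$ with $\pi(v)\ge a$ must have $\pi(v)\ge d$. Start with $a_0=1$ and pick $v_0\in T\cap E_{a_0}$, lying in block $a_1>a_0$. Then $a_1\le\pi(v_0)\le j$. Next pick $v_1\in T\cap E_{a_1}$, lying in block $a_2>a_1$. Since $v_1>v_0$, we have $\pi(v_1)\ge a_1$, and so $a_2\le\pi(v_1)\le j$. Continuing gives an infinite increasing sequence of integers bounded by $j$, which is impossible.

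The claim gives $Z_j^+\le u$. The oscillation is therefore at most $4h$ for every $u<Z_j^+$, and \eqref{lag} follows by continuity.
\end{proof}

We next show that whichever template is selected aligns the passes correctly. Fix any template. Let $Z_j^*(q,r)$ be the point \eqref{Zq} for the nonrandom family of finite sets whose \emph{exact} field values fit $I_1,\ldots,I_j$ with tolerance $r$. The reading errors are at most $\delta$, so for all $q$ and $r$,
\begin{equation}\label{slack}
Z_j(q,r)\le Z_j^*(q,r+1),\qquad Z_j^*(q,r)\le Z_j(q,r+1).
\end{equation}
For $0<j<m$, let $\gamma_j$ be given by Lemma~\ref{rigid} with size $q$ and tolerance $1$, and let $\gamma_j'$ be given by it with size $Dq$ and tolerance $3$. Put $\gamma_0=\gamma_0'=0$ and $\gamma_m=\gamma_m'=n$. Call a pass \emph{typical} for the template if
\[
Z_j^*(q,1)\le\gamma_j\le Z_j^*(Dq,1),\qquad Z_j^*(Dq,3)\le\gamma_j'\le Z_j^*(D^2q,3)\qquad(0<j<m).
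\]
This property depends only on the locations of the pass. By \eqref{slack}, a typical pass satisfies
\begin{equation}\label{sandwich}
Z_j^-\le\gamma_j\le Z_j\le\gamma_j'\le Z_j^+\qquad(0\le j\le m).
\end{equation}
The probability that a pass is uncrowded but not typical is at most
\begin{equation}\label{atypical}
4me^{-q/(32J)}\le e^{-ch/\log n},
\end{equation}
where $c$ does not depend on $C_0$, once $C_0$ is large.

The probability that there is a template for which all of the first $\lfloor K/2\rfloor$ passes are uncrowded and not typical is thus at most
\[
n^{5m}\exp\left(-\frac{chK}{3\log n}\right)\le n^{5m}\exp\left(-\frac{cC_0^2}{3}\,m\log n\right)\le n^{-6}.
\]
We exclude this event, and the events that some pass is crowded or rejects the template of Lemma~\ref{true}. A template is then selected, and at least one pass that accepts it is typical for it. In that pass, each point of $[Z_{j-1}^-,Z_j^+]$ is within $\lambda$ of a place where a reading was tested against $x_j$. By \eqref{sandwich},
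\begin{equation}\label{flat}
|f-x_j|\le5h+\delta+2\lambda\le6h\quad\mbox{on }[\gamma_{j-1},\gamma_j'].
\end{equation}

The selected template is independent of the locations of the remaining passes. By \eqref{atypical} and $h\ge C_0\log^2n$, each of those passes is typical for it with high probability. Then \eqref{sandwich} and \eqref{flat} are the hypotheses of Lemma~\ref{marks}. Together with Lemma~\ref{renewal}(d), it gives $\|\hat f-f\|_\infty\le Ch$. Dividing by $n$ proves the first assertion. The second follows because the error never exceeds $2$.
\end{proof}

The next theorem shows that each of the three terms is needed.

\begin{theorem}\label{lower}
For all $K\ge1$ and $0\le\tau\le1/n$,
\[
R(n,K,\tau)\ge c\left(\frac1{\sqrt{nK}}+\frac1n+\sqrt{\frac{\tau}{\log(nK)}}\right).
\]
\end{theorem}
\begin{proof}
If two fields at distance $d$ can produce data whose laws are within $1/2$ in total variation, every estimator has risk at least $d/8$ at one of them. We give one such pair for each term. The intervals have density $p_0(x)=2\cos^2(\pi(x-1))$ on $[1/2,3/2]$. This density is log-concave, and $\sqrt{p_0}$ is Lipschitz on $\rR$.

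For the first term, let $g(y)=y+\epsilon\,(\min(y,n-y))_+$ with $0<\epsilon\le1/4$. Take the fields $u/2$ and $g^{-1}(u)/2$, which are at distance $\epsilon n/4$, with exact readings. Since $g(n)=n$, the doubled readings are in both cases a Markov chain started at $0$ and observed until it exceeds $n$. This takes at most $3n$ steps. The two transition densities are $p_0(y'-y)$ and $p_0(g(y')-g(y))g'(y')$. They vanish unless $0\le y'-y\le2$, and their square roots differ by at most $C\epsilon$. The Hellinger affinity of the $K$ passes is therefore at least $(1-C\epsilon^2)^{3nK}$. For $\epsilon=c/\sqrt{nK}$ it exceeds $0.9$, so the total variation distance is below $1/2$.

For the second term, the fields $0$ and $(1/2-u)_+$ give identical readings.

For the third term, let $\rho=n\tau\le1$ and $h=c_2\sqrt{n\rho/\log(nK)}$, with $c_2$ small. In view of the second term we may assume $h\ge1$. Take the fields $f$ and $-f$, where
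\[
f(u)=\frac hn\left(\frac n{10}-\Bigl|u-\frac n2\Bigr|\right)_+\cos\frac{\pi(u-n/2)}h.
\]
They are $1$-Lipschitz, vanish outside $[0.4n,0.6n]$, and are at distance $h/5$. Moreover,
\begin{equation}\label{halfshift}
|f(u)+f(u\pm h)|\le h^2/n\le\rho.
\end{equation}
The following coupling is constructed in Appendix~\ref{app:coupling}.

\begin{lemma}\label{coupling}
Let $1\le h\le\sqrt n$ and $\ell=\lfloor n/10\rfloor$. Two renewal sequences $S,\tilde S$ with interval density $p_0$ can be coupled so that, except with probability $Cn^2e^{-cn/h^2}$, we have $|\tilde S_k-S_k|=h$ for $\ell\le k\le8\ell$ and $\tilde S_k=S_k$ for $k\ge9\ell$.
\end{lemma}

Except with probability $Ce^{-cn}$, both sequences also have their $\ell$th point below $0.4n$, their $8\ell$th point above $0.6n$, and their $9\ell$th point below $n$. When all of this holds, the two passes have equally many samples, and \eqref{halfshift} shows that $-f(\tilde S_k)$ is within $\rho$ of $f(S_k)$ for every $k$.

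Under $-f$, use exact readings. Under $f$, draw the rest of the coupling given the locations of the pass. Report $-f(\tilde S_k)$ when the above holds, and exact readings otherwise. These errors are permitted. The laws of the data differ by at most $CKn^2e^{-cn/h^2}$, which is below $1/2$ for small $c_2$.
\end{proof}

For exact readings, Theorems~\ref{upper} and~\ref{lower} determine the minimax risk within a factor $C\log^2n$ for every $K\ge2$. One pass at rate $nK$ has risk at least $c/\sqrt{nK}$, by Theorem~\ref{lower}. So for $K\le n$, dividing a sampling budget among $K$ unsynchronized sensors costs only logarithmic factors. With $n$ passes the error is nearly $1/n$, the accuracy of a single pass whose locations are known.

\section{Reconstruction with Samples from Noisy Mobile Sensors}\label{sec:noise}
Independent noise can be partly averaged out, and a simpler method is then optimal. It measures progress along the path by the amount of large-scale variation seen so far. For a function $y$ and $h>0$, the truncated variation is
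\[
V(y;u)=\sup\sum_k\bigl(|y(v_k')-y(v_k)|-h\bigr)_+,
\]
where the supremum is over finite families of intervals $[v_k,v_k']\subseteq[0,u]$ with disjoint interiors. It does not depend on the speed at which $y$ is traversed. Adding one interval to a family shows that
\begin{equation}\label{super}
\osc(y,[u,u'])\le V(y;u')-V(y;u)+h.
\end{equation}

\begin{theorem}\label{noise}
Let the intervals satisfy \eqref{gaps}, let $1/n\le\sigma\le1/\sqrt n$, and let $K\ge1$. Then
\[
c\left(\frac1{\sqrt{nK}}+\frac{(\sigma/n)^{1/3}}{\log(nK)}\right)\le R_G(n,K,\sigma)\le C\left(\frac{\log n}{\sqrt{nK}}+\Bigl(\frac{\sigma\log^2n}{n}\Bigr)^{1/3}\right).
\]
The upper bound is attained with a number of arithmetic operations linear in the number of readings. It remains valid if the actual noise level is anywhere in $[0,\sigma]$.
\end{theorem}
\begin{proof}
\emph{The estimator.} We may assume $K\le n$. Let $\rho=n\sigma\in[1,\sqrt n]$ and $\ell=\lceil\rho\rceil$. For a large constant $C_0$, choose $h$ between $C_0(n\rho\log^2n)^{1/3}$ and twice this value so that $m=n/h$ is an integer. The blocks are again $B_j=((j-1)h,jh]$.

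Let $y_i(u)$ be the average of the last $\ell$ readings of pass $i$ in $[0,u]$. If there are fewer than $\ell$, use the first $\ell$ readings of the pass. Put
\[
V_i(u)=V(y_i;u),\qquad T_i(a)=\min\bigl(\{u\in[0,n]:V_i(u)\ge a\}\cup\{n\}\bigr).
\]
Apply \eqref{fhat} with $Z_{i,j}=T_i(3jh)$ for $0\le j<m$, with $Z_{i,m}=n$, and with $x_j=y_1(T_1(3jh-7h))$.

If $\bar Y_k$ and $v_k$ are the values of $y_i$ and $V_i$ at the $k$th sample, then $v_1=0$ and
\[
v_k=\max\Bigl(v_{k-1},\ \max_{k'<k}\bigl(v_{k'}+|\bar Y_k-\bar Y_{k'}|-h\bigr)\Bigr).
\]
Keeping the running maxima of $v_k+\bar Y_k$ and $v_k-\bar Y_k$ computes these values, and hence the estimate, in linear time.

\emph{The upper bound.} Let
\[
\bar f(u)=\frac1\ell\sum_{k=0}^{\ell-1}f(\max(u,\ell)-k).
\]
This function is nonrandom, $1$-Lipschitz, and within $\ell$ of $f$. With high probability, every sum of $k\le\ell$ consecutive intervals of a pass is within $C\sqrt{\ell\log n}$ of $k$, by Hoeffding's inequality. Likewise, every average of $\ell$ consecutive noise terms is at most $C\rho\sqrt{(\log n)/\ell}$ in absolute value. On these events,
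\[
\|y_i-\bar f\|_\infty\le\eta:=C\sqrt{\rho\log n}.
\]
For large $n$ we have $\eta\le h/4$ and $\ell\lambda\le h/2$, because $\rho\le(n\rho)^{1/3}$.

We show that $V_i$ is concentrated. Generate the pass as in Lemma~\ref{renewal}(a), and include in $W_l$ a sequence of noise terms for the samples in $Q_l$. For $0\le j\le m+1$, let group $j$ consist of the $W_l$ with $l\Delta\in B_j$. Suppose that $j=1$, or that $\beta_l=1$ for some $l$ with $l\Delta$ in the first half of $B_{j-1}$. Then $y_i$ on $B_j$ is a function of groups $j-1$, $j$ and $j+1$. Define $\tilde y$ on $B_j$ to equal $y_i$ if this condition holds and $|y_i-\bar f|\le\eta$ on $B_j$, and to equal $\bar f$ otherwise. The point $0$ is treated with $B_1$. Then $\tilde y=y_i$ with high probability, $\|\tilde y-\bar f\|_\infty\le\eta$ always, and changing one group changes $\tilde y$ on at most three consecutive blocks.

An interval with a positive contribution to $V(\tilde y;u)$ has length greater than $h-2\eta\ge h/2$. At most eight such intervals of a family meet three consecutive blocks. Hence changing one group changes $V(\tilde y;u)$ by at most $32\eta$. By the bounded differences inequality~\cite{McD}, with high probability,
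\[
|V(\tilde y;jh)-\eE V(\tilde y;jh)|\le C\eta\sqrt{m\log n}\le h\qquad(0\le j\le m).
\]
The last step uses $h^3\ge C_0^3n\rho\log^2n$.

Also, $V(\tilde y;\cdot)$ increases by at most $2h$ over a block. Indeed, cutting an interval at the left end of the block loses at most $h+2\eta$. At most one further contributing interval fits inside the block, and it contributes at most $2\eta$. On the intersection of these events over all passes, we obtain
\[
\|V_i-V_1\|_\infty\le4h\quad\mbox{and}\quad V_i(n)\le2mh\qquad\mbox{for every }i.
\]
Thus $\gamma_j=T_1(3jh-4h)$ and $\gamma_j'=T_1(3jh+4h)$ satisfy $\gamma_j\le Z_{i,j}\le\gamma_j'$. On $[\gamma_{j-1},\gamma_j')$ the function $V_1$ varies by at most $11h$, so $y_1$ varies by at most $12h$, by \eqref{super}. Since $x_j=y_1(\gamma_{j-1})$ and $f$ is continuous, $|f-x_j|\le12h+\eta+\ell\le13h$ on $[\gamma_{j-1},\gamma_j']$. Lemmas~\ref{marks} and~\ref{renewal}(d) give the upper bound.

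\emph{The lower bound.} The term $1/\sqrt{nK}$ follows from Theorem~\ref{lower} with $\tau=0$, since noise can be added to exact readings. For the other term we use the following lemma, proved in Appendix~\ref{app:phase}.

\begin{lemma}\label{phase}
Let the locations form a Poisson process of rate $\nu\ge1$ on $[0,n]$, and let the noise have standard deviation $\rho\in[1,\sqrt n]$. Put $h=c_3(n\rho)^{1/3}/\nu$, where $c_3$ is a small absolute constant. There are two $1$-Lipschitz fields with values in $[0,h]$, at distance $h$, for which the laws of the readings of a pass are within $e^{-\nu}$ in total variation.
\end{lemma}

To return to the model \eqref{gaps}, let $\nu$ be an even integer. Subsample each Poisson record, advancing the index by independent steps uniform on $\{\nu/2,\ldots,3\nu/2\}$. This cannot increase total variation. The retained locations form a renewal process whose interval $\Gamma$ has mean $1$, bounded variance, and $\pP(\Gamma>2)\le e^{-c\nu}$. Its density is at most $\nu/(\nu+1)$, because the densities of all the Poisson arrival times sum to $\nu$.

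Conditioning on $\Gamma\le2$ lowers the mean by at most $Ce^{-c\nu}$, by the Cauchy--Schwarz inequality. Mixing in the uniform law on $[1,2]$, with weight at most $Ce^{-c\nu}$, restores the mean. The resulting law is supported in $(0,2]$, has density at most $2$, and is within $Ce^{-c\nu}$ of the law of $\Gamma$. A pass with this law uses at most $n+2$ intervals on average. So under it, the data from $K$ passes over the two fields have laws within $CKne^{-c\nu}$ of each other. This is below $1/2$ when $\nu$ is a large enough multiple of $\log(nK)$, and the two-point bound finishes the proof.
\end{proof}

By the lower bound, improving on $(\sigma/n)^{1/3}$ by a factor $n^{\epsilon}$ requires $\exp(\Omega(n^{\epsilon}))$ passes. The upper bound with $\sigma=1/n$ also applies to exact readings. It shows that the rate of Theorem~\ref{upper} is attained in linear time whenever $K\le n^{1/3}$.

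\section{Distribution Learning of Spatial Field with Many Passes}\label{sec:cdf}
Now let the field be random and independent of the sampling locations. There are $N$ independent, identically distributed trials, each consisting of a realization of the field and $K\ge2$ passes over it. Given the field, the readings follow the bounded error model with $\tau\le1/n$. Let $\hat X_1,\ldots,\hat X_N$ be the estimates of Theorem~\ref{upper}. Let $\hat F_s$ be the empirical cumulative distribution function (CDF) of $\hat X_1(s),\ldots,\hat X_N(s)$.

\begin{theorem}\label{cdf}
Let $X(s)$ have CDF $F_s$ and a density bounded by $L$. For every $\kappa\in(0,1)$, with probability at least $1-\kappa$,
\[
\sup_{x\in\rR}|\hat F_s(x)-F_s(x)|\le L\,\varepsilon(n,K,\tau)+\frac1{n^2}+\sqrt{\frac{\log(2/\kappa)}{2N}}.
\]
\end{theorem}
\begin{proof}
Work in the original units and write $\varepsilon=\varepsilon(n,K,\tau)$. Applying Theorem~\ref{upper} conditionally on the field gives
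\[
F_s(x-\varepsilon)-n^{-2}\le\pP(\hat X_1(s)\le x)\le F_s(x+\varepsilon)+n^{-2}.
\]
The density bound gives the first two terms. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, used as in~\cite{Pai}, gives the third.
\end{proof}

For exact readings and $K\le n$, this is the bound of~\cite[Theorem 2]{Pai} with $n$ replaced by $nK$, up to logarithmic factors.

\section{Conclusion}
Passes of location-unaware sensors over an arbitrary Lipschitz field can be pooled almost without loss. Up to logarithmic factors in $nK$: (i) the minimax error with exact readings is $1/\sqrt{nK}+1/n$; (ii) arbitrary errors of size $\tau\le1/n$ add $\sqrt\tau$; and (iii) Gaussian noise of level $\sigma\in[1/n,1/\sqrt n]$ adds $(\sigma/n)^{1/3}$. A polynomial number of passes therefore gives a polynomial gain over one pass exactly when arbitrary errors are polynomially below $1/n$, or independent noise is polynomially below $1/\sqrt n$.

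Some questions remain. The estimator of Theorem~\ref{upper} is an exhaustive search, and we do not know whether its rate can be attained in polynomial time for $K$ much larger than $n^{1/3}$. We have also not determined the exact logarithmic factors, the rate for Gaussian noise with $0<\sigma<1/n$, or the rate for intervals without a bounded density.

\appendix
\section{Proof of Lemma~\ref{renewal}}\label{app:renewal}
Let $p\le\lambda$ be the interval density, and let $\psi=\sum_{k\ge1}p^{*k}$ be the renewal density. By Wald's identity, the expected number of points among $S_0=0,S_1,\ldots$ in $[0,x]$ lies in $[x,x+\lambda]$. By the renewal property, the upper bound holds for every interval of length $x$. Convolving with $p$ gives $\psi\le2\lambda^2$.

We also need a lower bound that is uniform in $p$. For $\xi\ne0$ and any real $\phi$, the points $x\in[0,\lambda]$ with $\dist(\xi x-\phi,2\pi\zZ)\le\epsilon\min(|\xi|,1)$ form a set of measure at most $\epsilon(\lambda+4)$. For a small constant $\epsilon$, this set has probability at most $1/2$. The characteristic function therefore satisfies $|\hat p(\xi)|\le1-c\min(\xi^2,1)$. Also $\int|\hat p|^2\le2\pi\lambda$, and the variance lies in $[1/(12\lambda^2),\lambda^2]$.

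In the Fourier inversion formula for $p^{*k}$, the range $|\xi|>1$ thus contributes at most $\lambda(1-c)^{k-2}$. On $|\xi|\le1$ the integrand is dominated by $e^{-ck\xi^2}$. Since third moments are bounded, the local limit theorem holds uniformly in $p$. In particular, $p^{*k}(x)\ge c/\sqrt k$ when $|x-k|\le\sqrt k$ and $k\ge C$. Summing over $k\in[x,x+\sqrt x]$ gives $\psi(x)\ge c_0$ for $x\ge\Delta_0$, with positive constants $c_0,\Delta_0$. Put $\Delta=\Delta_0+2\lambda$.

(a) We use the splitting construction of~\cite{Num}. Let $O_l\in(0,\lambda]$ be the distance from $l\Delta$ to the next location. These overshoots form a Markov chain with transition density
\[
P(y,x)=\int_0^\lambda\psi(\Delta-y-a)\,p(a+x)\,da.
\]
It lies between $c_0\mu(x)$ and $2\lambda^2\mu(x)$, where $\mu(x)=\int_x^\lambda p$ is a probability density.

Let $W_0$ consist of $O_0$ and $\beta_0=1$. For $l\ge1$, let $W_l$ consist of a bit $\beta_l$ with mean $c_0/2$ and two uniform variables, all independent. The first uniform variable generates $O_l$. It is drawn from $\mu$ if $\beta_l=1$, and from the density proportional to $P(O_{l-1},\cdot)-c_0\mu/2$ otherwise. The second generates the locations in $Q_l$ from their conditional law given $(O_{l-1},O_l)$. This produces the renewal process, with the stated dependence on the $W_l$. The joint density factorizes over $l$. So, given the locations, the bits are independent with success probabilities
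\[
\frac{c_0\,\mu(O_l)}{2P(O_{l-1},O_l)}\ge\frac{c_0}{4\lambda^2}.
\]

(b) Let $l\ge2$, and condition on the process up to its first point beyond $(l-2)\Delta$. The expected number of samples in $E\cap Q_l$ is at least $c_0|E\cap Q_l|$. Given that there is one, it is at most $\Delta+\lambda$. Hence $E\cap Q_l$ is hit with conditional probability at least $c|E\cap Q_l|$. The cells $Q_l$, $l\ge2$, of one parity contain at least a quarter of the measure of $E$. The number of hits among them stochastically dominates a sum of independent Bernoulli variables with mean at least $c|E|$. The Chernoff bound applies.

(c) A given cell contains more than $J$ points with probability at most $\pP(S_{\lfloor J\rfloor}\le\Delta)\le e^{-cJ}$. Also $\pP(S_{2n}\le n)\le e^{-cn}$. Take $C_1$ large and sum over the cells.

(d) We have $|\eE M_i(u)-u|\le\lambda$. Hoeffding's inequality gives $\pP(|M_i(u)-u|>x)\le Ce^{-cx^2/(n+x)}$, so the variables $(M_i(u)-u)/\sqrt n$ have uniformly exponential tails. Bernstein's inequality gives the claim at each integer $u\le n$ with failure probability at most $n^{-7}$. Monotonicity extends it to all $u$. \qed

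\section{Proof of Lemma~\ref{coupling}}\label{app:coupling}
Let $U=S_\ell$ and $U'=S_{9\ell}-S_{8\ell}$. They are independent, with the log-concave density $g=p_0^{*\ell}$. It suffices to couple $(U,U')$ with a copy equal to $(U+h,U'-h)$ or $(U-h,U'+h)$, except with the stated probability. The intervals making up these sums can then be drawn from their conditional laws, and all other intervals can be taken equal.

For $x\in[0,h)$ and $x'\in\rR$, the points $(x+jh,x'-jh)$, $j\in\zZ$, have weights $w_j=G(jh)$, where $G(v)=g(x+v)g(x'-v)$. This sequence is finitely supported and unimodal. Let $j_0$ be a mode. For $j<j_0$, give the edge $\{j,j+1\}$ the mass $w_j-w_{j-1}+w_{j-2}-\cdots$. For $j>j_0$, give the edge $\{j-1,j\}$ the mass $w_j-w_{j+1}+w_{j+2}-\cdots$. These masses are nonnegative.

The two edges at any $j\ne j_0$ have total mass $w_j$. At $j_0$ their total differs from $w_{j_0}$ by
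\[
d(x,x')=\Bigl|\sum_j(-1)^jw_j\Bigr|.
\]
If it is too large, reduce these two edges by a total of $d(x,x')$. In either case, exactly $d(x,x')$ of the weight is left uncovered. Move the mass of each edge across it in both directions, and leave the uncovered weight in place. This preserves the law of $(U,U')$, and fails to move it with probability $\iint d(x,x')\,dx\,dx'$.

The density $p_0$ has a Lipschitz derivative, so $|\hat p_0(\xi)|\le C\xi^{-2}$. Together with the bound in Appendix~\ref{app:renewal}, this gives $|\hat p_0(\xi)|\le(1+c\xi^2)^{-1}$. Consequently,
\[
|\hat G(\omega)|\le\frac1{2\pi}\int|\hat p_0(\xi)\,\hat p_0(\omega-\xi)|^\ell\,d\xi\le C(1+c\omega^2)^{-\ell}.
\]
By Poisson summation and $h\ge1$,
\[
d(x,x')\le\frac1h\sum_{l\ \mathrm{odd}}|\hat G(\pi l/h)|\le C(1+c/h^2)^{-(\ell-1)}\le Ce^{-cn/h^2}.
\]
Finally, $d$ vanishes unless $0\le x+x'\le3\ell$, so the region of integration has area at most $n^2$. \qed

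\section{Proof of Lemma~\ref{phase}}\label{app:phase}
We construct fields $f_z$ that are periodic in a phase $z$. The law of a pass will extend holomorphically in $z$ to a wide strip, with moderate growth. This forces it to be almost constant.

Put $m=n/(20h)$, which need not be an integer. Since $h\le c_3\sqrt n/\nu$, we have $m\ge10\nu$. Let
\[
a_j(z)=\frac{h}{1+(j+z)^2/m^2}\quad(j\in\zZ),\qquad\Lambda(z)=2\sum_ja_j(z).
\]
For real $z$, $\Lambda(z)\le2h(\pi m+1)\le0.45n$. Place triangular teeth with slopes $\pm1$ and heights $a_j(z)$ side by side on $[0,\Lambda(z)]$, in the order of $j$. Let $f_z$ consist of these teeth, followed by zero on $[\Lambda(z),n]$. Then $f_z$ is $1$-Lipschitz and $f_{z+1}=f_z$.

The field $f_0$ equals $h$ at the top $u_0$ of tooth $0$. As $z$ decreases from $0$ to $-1$, the left end of tooth $1$ moves continuously from the right of $u_0$ to its left. So $f_z(u_0)=0$ for some $z$, and then $\|f_z-f_0\|_\infty=h$. It remains to compare the laws of the readings.

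Let $\varphi$ be the $\mathcal N(0,\rho^2)$ density. The readings have the following density on the disjoint union of the spaces $\rR^k$, $k\ge0$:
\begin{equation}\label{iterated}
P_z(y_1,\ldots,y_k)=e^{-\nu n}\nu^k\int_{0<u_1<\cdots<u_k<n}\prod_{l=1}^k\varphi(y_l-f_z(u_l))\,du.
\end{equation}
Split the integral according to which side of which tooth, or the final flat piece, contains each $u_l$. This writes it as a sum of products of iterated integrals, as in~\cite{Chen}. A rising side contributes an iterated integral of forms $\varphi(y_l-\zeta)\,d\zeta$ from $0$ to $a_j(z)$. A falling side contributes one of forms $-\varphi(y_l-\zeta)\,d\zeta$ from $a_j(z)$ to $0$. The flat piece, if it holds $r$ points, contributes $(n-\Lambda(z))^r/r!$ times the product of their $\varphi(y_l)$.

Since $\varphi$ is entire, each iterated integral is an entire function of its endpoints and can be taken along any complex contour between them. The series $\sum_j|a_j(z)|$ converges locally uniformly on $|\im z|<m$. Hence, for fixed readings, $P_z$ extends to a holomorphic function of $z$ on this strip, with period $1$.

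We bound its $L^1$ norm over the readings when $|\im z|\le\nu$. Write $a_j^0=a_j(\re z)$. Since $|a_j'/a_j|\le2/(m-\nu)\le3/m$,
\[
|a_j(z)-a_j^0|\le\frac{5\nu}{m}\,a_j^0\le\frac{a_j^0}2.
\]
Let $d_j=\min(\re a_j,\rho)$. Then $|\im a_j|\le d_j$, because $5\nu h/m=100\nu h^2/n\le1\le\rho$. On both sides of tooth $j$, use the contour $\mathcal C_j$ that follows the real axis from $0$ to $\re a_j-d_j$ and then runs straight to $a_j$. We have $\int|\varphi(y-\zeta)|\,dy=e^{(\im\zeta)^2/(2\rho^2)}$, and
\[
\int_{\mathcal C_j}e^{(\im\zeta)^2/(2\rho^2)}|d\zeta|-\re a_j\le d_j\bigl(e^{(\im a_j)^2/d_j^2}-1\bigr)\le\frac{2(\im a_j)^2}{d_j}.
\]
For the flat piece, $\re(n-\Lambda)\ge n/4$ and $|\im\Lambda|\le C\nu h$. Thus $|n-\Lambda|-\re(n-\Lambda)\le C\nu^2h^2/n$.

Now take absolute values in the expansion of \eqref{iterated}, integrate over the readings, and sum over $k$. The ordered integrals sum to an exponential. The real parts of the lengths of all pieces add up to $n$, which cancels the factor $e^{-\nu n}$. Therefore
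\begin{align*}
\log\|P_z\|_1&\le\nu\left(\sum_j\frac{4(\im a_j)^2}{d_j}+\frac{C\nu^2h^2}n\right)\\
&\le C\nu^3\left(\frac1{m^2}\sum_j\Bigl(a_j^0+\frac{(a_j^0)^2}\rho\Bigr)+\frac{h^2}n\right)
\le C\nu^3\left(\frac{h^2}n+\frac{h^3}{n\rho}\right).
\end{align*}
Here $h^2/n\le c_3^2/\nu^2$ and $h^3/(n\rho)=c_3^3/\nu^3$. So $\|P_z\|_1\le e^\nu$ on $|\im z|\le\nu$ if $c_3$ is small.

Expand $P_z=\sum_{l\in\zZ}b_l\,e^{2\pi ilz}$, where each $b_l$ is a function of the readings. Shifting the integral that defines $b_l$ to the line $\im z=\pm\nu$ gives $\|b_l\|_1\le e^{\nu-2\pi\nu|l|}$. For every real $z$ it follows that
\[
\|P_z-P_0\|_1\le2\sum_{l\ne0}e^{\nu-2\pi\nu|l|}\le e^{-\nu},
\]
which proves the lemma. \qed

\end{document}
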